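\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bl}{\hat\beta_\lambda}
\newcommand{\bo}{\hat\beta_0}

\title{When Does Ridge IV Beat 2SLS for Every Monotone Loss?\\ A Sharp Threshold in the Just-Identified Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Just-identified two-stage least squares (2SLS) has infinite mean squared error, so a reduction in that criterion says little about accuracy. We compare whole error distributions instead, in the Gaussian model with one endogenous regressor and known reduced-form covariance. With one instrument and a penalty $\lambda\le1$, the absolute error of the ridge (Fuller) estimator is stochastically smaller than that of 2SLS at every value of the coefficient if and only if the concentration parameter is at least $4\lambda$. No estimator improves on 2SLS in this sense without a lower bound on instrument strength. Even without such a bound, a small penalty strictly lowers risk for any given nonconstant, bounded, monotone loss of the standardized error that is at most quadratic at zero. With any fixed number of instruments and homoskedastic errors, each penalty below 2 stochastically improves on LIML once the concentration parameter exceeds a finite threshold, and no penalty above 2 does.
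\end{abstract}

\section{Introduction}

The instrumental variable (IV) estimator divides by a noisy first stage. \citet{raj} proposes to stabilize it with a ridge penalty, argues that this lowers mean squared error (MSE), and leaves open the choice of penalty and the over-identified case. There is a difficulty with the criterion, however. With one instrument and normal errors, the MSE of 2SLS is infinite, and even a constant improves on it. A researcher will want to know whether the penalty makes the estimate more likely to be close to the truth, or whether it only removes rare extreme values at the price of bias in ordinary samples.

We answer this question exactly in the Gaussian model with known reduced-form covariance, which is the limit experiment under weak instruments. With one instrument, the estimator is
\begin{equation}\label{eq-ridge}
\bl=\beta_*+\frac{F}{F+\lambda}\,(\hat\beta_{\rm 2SLS}-\beta_*).
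\end{equation}
Here $F$ is the first-stage $F$ statistic, and $\beta_*$ is the covariance of the reduced-form and first-stage estimates divided by the variance of the latter. Our main result, Theorem \ref{thm-main}, says that for $0<\lambda\le1$,
\[
P(|\bl-\beta|>t)<P(|\hat\beta_{\rm 2SLS}-\beta|>t)\quad\text{for all $\beta$ and all $t>0$}
\]
if and only if $E[F]\ge1+4\lambda$.

Thus, when $E[F]\ge5$, the choice $\lambda=1$ is at least as good as 2SLS for every loss that increases with the absolute error. It lowers every quantile of that error, whatever the degree of endogeneity and whatever the sign of the first stage. The condition is mild: in the \emph{American Economic Review} sample of \citet{lmmp}, the lower quartile of the observed $F$ is 12.4. The theorem also gives a tuning rule. If $E[F]-1$ is known to be at least $M>0$, then $\lambda=\min(1,M/4)$ has the same guarantee.

Section \ref{sec-lit} reviews earlier work and Section \ref{sec-model} sets up the model. Section \ref{sec-threshold} proves the inequality at the critical instrument strength, and Section \ref{sec-strong} extends it to all stronger instruments. Section \ref{sec-weak} removes the lower bound on strength. Stochastic improvement is then impossible, but 2SLS remains inadmissible under a large class of bounded losses of the standardized error. Section \ref{sec-over} treats several instruments, and Section \ref{sec-disc} concludes.

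\section{Literature}\label{sec-lit}

\citet{raj} describes ridge IV in two ways: by adding a constant to the denominator of the IV ratio, and by adding an $L_2$ penalty to the GMM objective. The two agree only if one of the tuning constants depends on the data. We use the second with a fixed penalty, centered at $\beta_*$ rather than at zero. The resulting estimator is not new. It is the known-covariance form of the modification of limited information maximum likelihood (LIML) due to \citet{fuller}, for which $\lambda=1$ is the customary constant.

The theoretical case for Fuller's estimator rests on the existence of its moments and on higher-order expansions \citep{fuller,roth}. The work closest to ours is \citet{akm}, who use expansions to compare probabilities of concentration for LIML, its modifications and other estimators. Such expansions describe strong instruments. They do not give an exact inequality, or one that is uniform in the coefficient and the tolerance $t$. To our knowledge, no exact stochastic ordering of these estimators has been published.

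\subsection{Decision theory with weak instruments}

\citet{am26} construct estimators that dominate 2SLS under squared error with three or more instruments. With fewer instruments that risk is infinite \citep{kinal}. \citet{am22} prove inadmissibility of GMM for bounded, uniformly convex losses when the target and the identification strength are bounded, without constructing a dominating estimator. \citet{aa} obtain an unbiased estimator when the first-stage sign is known. \citet{chamb} derives LIML from an invariant prior, and Theorem \ref{thm-none} borrows his averaging over first-stage directions.

Our criterion is the stochastic, or universal, domination of \citet{hwang}. We also use the conditioning statistic of \citet{moreira} and the single-crossing property of monotone likelihood ratio families \citep{karlin}.

\section{Model}\label{sec-model}

With one instrument, let the reduced-form and first-stage estimates $(\xi_1,\xi_2)$ be normal with mean $(\pi\beta,\pi)$ and any known positive definite covariance $\Sigma$. Put
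\[
\beta_*=\frac{\Sigma_{12}}{\Sigma_{22}},\qquad X=\frac{\xi_2}{\sqrt{\Sigma_{22}}},\qquad Y=\frac{\xi_1-\beta_*\xi_2}{\sqrt{\Sigma_{11}-\beta_*\Sigma_{12}}}.
\]
After rescaling $\pi$ and applying a known affine map to $\beta$, we have the case $k=1$ of
\begin{equation}\label{model}
X\sim\N(\pi,I_k),\qquad Y\sim\N(\pi\beta,I_k),\qquad X\text{ and }Y\text{ independent},
\end{equation}
where $\beta\in\mathbb R$ and $\pi\in\mathbb R^k\setminus\{0\}$. For $k>1$ instruments the same reduction applies under homoskedasticity. The concentration parameter is $\|\pi\|^2$. When $k=1$ we have $F=X^2$ and $E[F]=1+\pi^2$.

Let $\nu$ be the smaller eigenvalue of the $2\times2$ Gram matrix of $(X,Y)$, so that $\nu=0$ when $k=1$. Define
\[
\bl=\frac{X'Y}{X'X-\nu+\lambda}.
\]
Then $\bo$ is LIML. When $k=1$, $\bo=Y/X$ is 2SLS, and $\bl$ minimizes $(Y-Xb)^2+\lambda b^2$ and equals (\ref{eq-ridge}) in the original units. For $\lambda>0$ we study the gain
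\[
\Gamma(t)=P(|\bl-\beta|\le t)-P(|\bo-\beta|\le t).
\]
We say that $\bl$ \emph{dominates at} $\pi$ if $\Gamma(t)>0$ for all $\beta$ and all $t>0$.

By symmetry we may take $\beta\ge0$, and $\pi>0$ when $k=1$. The estimate $\bl$ lies between $0$ and $\bo$. If $t\ge\beta$, the interval $[\beta-t,\beta+t]$ contains zero, so shrinkage never moves an estimate out of it, and moves one in with positive probability. Hence
\begin{equation}\label{eq-easy}
\Gamma(t)>0\quad\text{whenever }t\ge\beta,\ t>0.
\end{equation}
The difficult case is $\tau=t/\beta\in(0,1)$. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and
\[
\gamma=(1+\beta^2)^{-1/2},\qquad \sigma=\beta\gamma,\qquad r=\|\pi\|/\gamma.
\]

\section{Ridge estimation at the threshold}\label{sec-threshold}

In this section $k=1$ and $z:=\pi^2=4\lambda\le4$. The variable $X/\pi$ has density proportional to
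\[
f(x)=e^{-z(x-1)^2/2},
\]
and the penalty replaces the denominator $x$ by $\tilde x=x+1/(4x)$. Let $h(v)$ be the $f$-mass of the positive $x$ with $x<v<\tilde x$. For $v\ge1$, let $p\le q$ be the roots of $\tilde x=v$. Then $p+q=v$, $pq=1/4$ and $D:=q-p=\sqrt{v^2-1}$, and
\[
h(v)=\int_0^vf\quad(0\le v\le1),\qquad h(v)=\int_0^pf+\int_q^vf\quad(v\ge1).
\]

\begin{lemma}[Shape of the displaced mass]\label{lem-h}
(a) The function $vh(v)$ is nonincreasing on $[1,\infty)$.

(b) For $0\le w<1$, we have $h(1-w)/(1-w)\ge(1+w)h(1+w)$.
\end{lemma}

\begin{proof}
(a) We have $p'=-p/D$ and $q'=q/D$. Since $f$ increases on $(0,1)$,
\[
\Big(v\int_0^pf\Big)'=\int_0^pf-\frac vD\,pf(p)\le0.
\]
For the other term,
\[
\Big(v\int_q^vf\Big)'\le(p+v)\max_{[q,v]}f-\frac{vq}{D}f(q).
\]
With $\eta=p/q=1/(4q^2)\le1$, we have $(p+v)D/(vq)=1-2\eta^2/(1+\eta)\le1-\eta^2$. So it suffices that $f(q)\ge(1-\eta^2)\max_{[q,v]}f$. This is clear if $q\ge1$. If $q<1$, then $q^2(1-q)\le4/27$ gives $1-q\le16\eta/27$, and $f(q)\ge1-2(1-q)^2\ge1-\eta^2$.

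(b) Let $v=1+w$. Write $h(1-w)-(1-w^2)h(1+w)$ as an integral of $e^{-zd^2/2}$ against a signed weight in the distance $d=|x-1|$. The set $(0,1-w)$ covers each distance in $(w,1)$ once. The set $(0,p)\cup(q,v)$ covers each such distance at most once, and no larger distance. The weight is therefore nonpositive for $d<w$ and nonnegative for $d>w$. After multiplication by $e^{zw^2/2}$ the integral is nonincreasing in $z$, so we may take $z=4$.

Suppose $w\le1/4$. The mean of $(x-1)^2$ over $(p,q)$ is $1/4-w/3+w^2/3\le(1-w)/4$. By Jensen's inequality,
\[
h(1-w)-h(1+w)=\int_p^qf-\int_{1-w}^{1+w}f\ge\sqrt{w(2+w)e^{w-1}}-2w.
\]
This is nonnegative, because $(2+w)(1+w)\ge4ew$ on $[0,1/4]$.

Suppose $w\ge1/4$. Both sides of (b) are nonincreasing in $w$: the left side is the average of $f$ over $(0,1-w)$, and the right side is covered by (a). Normalizing $f$ to be a density gives
\begin{align*}
h(1-w)&=\Phi(-2w)-\Phi(-2),\\
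h(1+w)&=\Phi(2p-2)-\Phi(-2)+\Phi(2w)-\Phi(2w-2p).
\end{align*}
It is enough to compare the right side at $w$ with the left side at $w+1/8$ for six values of $w$:
\[
\begin{array}{l|cccccc}
w&2/8&3/8&4/8&5/8&6/8&7/8\\\hline
\text{right side at }w\text{, rounded up}&.295&.253&.210&.168&.130&.099\\
\text{left side at }w+\frac18\text{, rounded down}&.326&.271&.221&.176&.138&.107
\end{array}
\]
The last entry is the limit $2\phi(2)$.
\end{proof}

\begin{proposition}[Domination at the threshold]\label{prop-threshold}
Let $x$ have density proportional to $f$, with $0<z\le4$, and let $U\sim\N(1,s^2)$ be independent of $x$. For $0<\tau<1$ and $s\ge0$,
\[
P(|U/\tilde x-1|\le\tau)\ge P(|U/x-1|\le\tau),
\]
and the inequality is strict if $s>0$.
\end{proposition}

\begin{proof}
The case $s=0$ follows by a limit. For $s>0$, the law of $U$ is a mixture of uniform laws on $[1-u,1+u]$, with a positive mixing density on $u>0$. Fix $u$, and let $L(v)$ be the length of $\{y\in[1-u,1+u]:|y/v-1|\le\tau\}$. Let $J_+$ and $J_-$ be the integrals of $[L(\tilde x)-L(x)]f(x)$ over $x>0$ and $x<0$. We show that $J_++J_-\ge0$, strictly for large $u$. By Fubini's theorem, $J_+=\int_0^\infty L'h$.

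\medskip\noindent\emph{Step 1: a comparison function.} Let $G(v)=\min(v,1/v)$ for $v>0$, and $G(v)=0$ otherwise. Then
\[
\int_0^\infty L'G=\int_{1-u}^{1+u}\Big[G\Big(\frac y{1+\tau}\Big)-G\Big(\frac y{1-\tau}\Big)\Big]dy.
\]
The sum of the integrand at $y=1+w$ and $y=1-w$ equals
\[
\frac2{1+\tau}-\frac{2(1-\tau)}{1-w^2}\quad(0\le w\le\tau),\qquad
\frac{2\tau}{1+w}-\frac{2\tau(1-w)_+}{1-\tau^2}\quad(w>\tau).
\]
Both expressions are nonnegative, so $\int_0^\infty L'G\ge0$.

\medskip\noindent\emph{Step 2: symmetric truncations.} We claim the same for $G_\rho(v)=G(v)1\{|v-1|<\rho\}$. For $v>0$,
\[
L(v)=\min\{2\tau v,\ 2u,\ (1+\tau)v-1+u,\ 1+u-(1-\tau)v\}_+ .
\]
For $0<l<\max_{v>0}L$, the set $\{v>0:L(v)>l\}$ is the interval $(v_1,v_2)$, where
\[
v_1=\max\Big\{\frac l{2\tau},\frac{1-u+l}{1+\tau}\Big\},\qquad v_2=\frac{1+u-l}{1-\tau}.
\]
For bounded $\psi$ we have $\int_0^\infty L'\psi=\int[\psi(v_1)-\psi(v_2)]\,dl$. Since $(1+\tau)v_1+(1-\tau)v_2\ge2$ and $v_1<v_2$, we get $v_1+v_2\ge2$. In particular $v_2>1$, and $L'\ge0$ on $(0,1)$.

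Call a level $l$ negative if $G(v_1)<G(v_2)$, or equivalently $v_1v_2<1$. This means
\begin{equation}\label{eq-neg}
l(1+u-l)<2\tau(1-\tau)\quad\text{and}\quad|u-l|>\tau.
\end{equation}
At a negative level $v_1<1$, so $l<2\min(\tau,u)\le u+\tau$. Hence $l<u-\tau$ and $2l<u+\tau<1+u$. Both conditions in (\ref{eq-neg}) then persist when $l$ decreases, so the negative levels form an initial interval. By Step 1, $G(v_1)-G(v_2)$ has a nonnegative integral over every final interval of levels.

The levels with $v_2<1+\rho$ form such a final interval. On it $v_1>1-\rho$, so $G_\rho=G$ at both endpoints. At all other levels $G_\rho(v_2)=0$. Thus $\int_0^\infty L'G_\rho\ge0$.

\medskip\noindent\emph{Step 3: the case $u\le1$.} Put $\omega(v)=(1+|v-1|)\,h(1+|v-1|)$. By Lemma \ref{lem-h}(a), $\omega G$ is a positive mixture of the functions $G_\rho$, $0<\rho\le\infty$. We have $h=\omega G$ on $[1,\infty)$. By Lemma \ref{lem-h}(b), $h\ge\omega G$ on $(0,1)$, where $L'\ge0$. Therefore $J_+\ge0$. If $u\le1$, then $L$ vanishes on the negative axis and $J_-=0$.

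\medskip\noindent\emph{Step 4: the case $u=1+w>1$.} We must now pay for samples in which the first stage has the wrong sign. For $v>1$, the image of $f(x)\,dx$ under $x\mapsto\tilde x$ has density at $-v$ at least $(q/D)f(-q)\ge f(-v)$. So mass is lost only on $(-1,0)$, where $f\le f(0)$. Since $L(-v)\le2\tau\min(v,w)$ for $v>0$,
\begin{equation}\label{eq-Jminus}
J_-\ge-\tau f(0)\big[1-(1-w)_+^2\big].
\end{equation}

On the positive axis, let $v_0=(2+w)/(1+\tau)>1$. Then $L'=2\tau$ on $(0,v_0)$, $L'=-(1-\tau)$ from $v_0$ to $(2+w)/(1-\tau)$, and $L'=0$ beyond. Let $\kappa=v_0h(v_0)\in(0,h(1)]$. Lemma \ref{lem-h}(a) gives $h(v)\ge\kappa/v$ on $(1,v_0)$ and $h(v)\le\kappa/v$ for $v>v_0$. Integrating, and then applying Jensen's inequality,
\begin{align*}
J_+&\ge2\tau\int_0^1h+\kappa\int_{1-\tau}^{1+\tau}\Big(\log\frac{2+w}a-1\Big)da\\
&\ge2\tau\Big[\int_0^1(1-x)f(x)\,dx-\kappa B\Big],\qquad B=1-\log(2+w).
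\end{align*}
If $B\le0$, then $J_+\ge\tau f(0)$, strictly when $B<0$, and (\ref{eq-Jminus}) finishes the proof.

If $B>0$, use $\kappa\le h(1)=\int_0^1f$ to obtain
\[
J_+\ge\tau f(0)(1-2B)+2\tau\int_0^1(1-x-B)\,[f(x)-f(0)]\,dx.
\]
The last integral is nonnegative. To see this, put $d=1-x$, so that the weight $f-f(0)$ is proportional to $e^{z(1-d^2)/2}-1$. The ratio $(e^{4a}-1)/(e^{za}-1)$ is nondecreasing in $a>0$. Hence the weighted mean of $d$ is smallest at $z=4$, where it equals
\[
\frac{(1-3e^{-2})/4}{\int_0^1e^{-2y^2}dy-e^{-2}}>0.32>1-\log2>B.
\]
Finally, $2B\le2(e-2-w)/(2+w)\le3/4-w\le(1-w)^2$. With (\ref{eq-Jminus}), this gives $J_++J_-\ge0$.
\end{proof}

Taking $U=Y/(\pi\beta)$ and recalling (\ref{eq-easy}), we conclude that $\bl$ dominates at $\pi=2\sqrt\lambda$.

\section{Stronger instruments}\label{sec-strong}

Keep $k=1$ and $0<t<\beta$. The estimators are unchanged if $(X,Y)$ is replaced by its negative. Choose the sign so that $V=\gamma X+\sigma Y>0$, and put $R=\sigma X-\gamma Y$. Then $R\sim\N(0,1)$ is independent of $V\sim|\N(r,1)|$. With $\mu=V/\beta$ and $W=\mu+R$, substitution gives
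\begin{equation}\label{eq-W}
\frac{\bl}{\beta}=\frac{W(\mu-\gamma^2W)}{\sigma^2W^2+\lambda}.
\end{equation}
Set $\epsilon=\sigma^2\tau$. Conditionally on $V$, the gain is
\[
\Delta(\mu)=P\big(|W^2-\mu W+\lambda|\le\epsilon W^2+\tau\lambda\big)-P\big(|W-\mu|\le\epsilon|W|\big).
\]
We use this definition, with $W\sim\N(\mu,1)$, for all $0<\epsilon\le\tau<1$.

Write $a_\pm=1\pm\tau$ and $A_\pm=1\pm\epsilon$. The event $\bo>a_\pm\beta$ is $0<W<\mu/A_\pm$. The event $\bl>a_\pm\beta$ is $A_\pm W^2-\mu W+a_\pm\lambda<0$. It is empty if $\mu\le\mu_\pm:=2\sqrt{a_\pm A_\pm\lambda}$. Otherwise it is $p_\pm<W<\mu/A_\pm-p_\pm$, where $p_\pm$ is the smaller root of the quadratic. Hence $\Delta=N_+-N_-$, where $N_\pm$ is the conditional probability that the penalty moves the estimate across $a_\pm\beta$. Put
\[
c=\frac{\mu\epsilon}{1+\epsilon},\qquad w=\frac{\mu\epsilon}{1-\epsilon}.
\]
For $\mu\ge\mu_+$ and $\mu\ge\mu_-$ respectively,
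\begin{equation}\label{eq-N}
N_+=\int_{\mu-p_+}^\mu\phi+\int_c^{c+p_+}\phi,\qquad
N_-=\int_{\mu-p_-}^\mu\phi+\int_{w-p_-}^w\phi.
\end{equation}
For $\mu\le\mu_+$, we have $N_+=\int_c^\mu\phi$.

\begin{lemma}[Single crossing]\label{lem-cross}
Let $0<\lambda\le1$. There is a $\mu_*\le2\sqrt\lambda$ such that $\Delta\le0$ on $(0,\mu_*)$ and $\Delta\ge0$ on $(\mu_*,\infty)$.
\end{lemma}

\begin{proof}
Write $p=p_-$. For $\mu>\mu_-$ we have
\[
p\mu\le2a_-\lambda\le2,\qquad -\mu\frac{dp}{d\mu}=p\,\frac{\mu+w}{\mu+w-2p}\ge p.
\]
If $\mu\le\mu_-$ or $p\ge\mu$, the first event in the definition of $\Delta$ is almost surely contained in the second, so $\Delta\le0$. The remaining values of $\mu$ form a half-line $(\mu_0,\infty)$ with $\mu_0<2\sqrt\lambda$.

\medskip\noindent\emph{Step 1: $\mu N_-$ is nonincreasing for $\mu>\mu_0$.} Since $p<\mu$, the derivative of $\mu\int_0^p\phi(\mu-s)\,ds$ is at most $p\phi(\mu-p)+\mu p'\phi(\mu-p)\le0$. The derivative of the other term is
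\[
\int_{w-p}^w(1-ws)\phi(s)\,ds-p\,\frac{\mu+w}{\mu+w-2p}\,\phi(w-p).
\]
This is nonpositive if $w\ge p$. If $w<p$, the integral is at most $p(1+p^2/4)\phi(0)\le pe^{3p^2/4}\phi(w-p)$, whereas
\[
\frac{\mu+w}{\mu+w-2p}\ge\frac{\mu+p}{\mu-p}\ge e^{2p/\mu}\ge e^{p^2}.
\]

\medskip\noindent\emph{Step 2: monotonicity of $\mu N_+$.} For $\mu<\mu_+$ we have $(\mu N_+)'=Q(\mu)-Q(c)$, where $Q(s)=\Phi(s)+s\phi(s)$. The function $Q$ increases on $(0,\sqrt2)$ and then decreases to $1$. Also
\[
Q(3/4)=0.9992\ldots,\qquad Q(1)=1.0833\ldots,\qquad Q(2)=1.0852\ldots
\]
Since $c<\mu/2$, the derivative is positive if either $\mu\le2$ or $c\le3/4$. In particular, $\mu\Delta$ is nondecreasing on $(\mu_0,2\sqrt\lambda]$.

It remains to show that $\Delta\ge0$ for $\mu\ge2\sqrt\lambda$. For fixed $\epsilon$, $\Delta$ is nondecreasing in $\tau$, so we now take $\tau=\epsilon$. Then $\mu_+=2\sqrt\lambda(1+\epsilon)$.

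\medskip\noindent\emph{Step 3: the range $2\sqrt\lambda\le\mu\le\mu_+$.} Proposition \ref{prop-threshold} with $s=0$ says that $\Delta(2\sqrt\lambda)\ge0$. If $\epsilon\le3/8$, then $c\le3/4$ on this range, and Steps 1 and 2 give $\Delta\ge0$.

Suppose $\epsilon>3/8$, so that $4\epsilon^2\ge(1-\epsilon)^2(1+\epsilon)$. From $p\le(1-\epsilon)\mu/2$ we get
\[
2p\le\frac\mu{1+\epsilon}=\mu-c,\qquad p\le\frac{2\mu\epsilon^2}{1-\epsilon^2}=w-c.
\]
Therefore $N_+\ge\int_{\mu-p}^\mu\phi+\int_c^{c+p}\phi\ge N_-$.

\medskip\noindent\emph{Step 4: the range $\mu>\mu_+$.} Since $p_+\ge p_-$, we need only compare the second integrals in (\ref{eq-N}). For $0\le l\le\lambda$, let $x_1<x_2$ be the larger roots of $x+l/x=\mu/A_+$ and $x+l/x=\mu/A_-$. The two integrals equal
\[
\int_0^\lambda\frac{\phi(x_i-\mu)}{x_i-l/x_i}\,dl,\qquad i=1,2.
\]
Put $m=(x_1+x_2)/2$, $d=(x_2-x_1)/2$ and $\eta=l/(x_1x_2)$. The first integrand is at least the second if
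\begin{equation}\label{eq-log}
\log\frac{x_2}{x_1}+\log\frac{1-l/x_2^2}{1-l/x_1^2}\ge2d(\mu-m).
\end{equation}
The left side is at least $2d/m+4dm\eta^2/l$. Since $\mu$ is the harmonic mean of the two numbers $x_i+l/x_i$, the right side equals
\[
\frac{2dl}m+\frac{2d^3}m\cdot\frac{3\eta-1}{1+\eta}.
\]
As $l\le1$, this proves (\ref{eq-log}) when $\eta\le1/3$. If $\eta>1/3$, then $x_1\ge\sqrt l$ implies $x_2<3x_1$, so $d<m/2$. Using $(3\eta-1)/(1+\eta)\le\eta$, the last term is at most $dm\eta/2\le4dm\eta^2/l$. So (\ref{eq-log}) holds again.
\end{proof}

\begin{theorem}[Sharp threshold for stochastic domination]\label{thm-main}
In model (\ref{model}), let $k=1$ and $0<\lambda\le1$. If $\pi^2\ge4\lambda$, then
\[
P(|\bl-\beta|>t)<P(|\bo-\beta|>t)\quad\text{for all }\beta\in\mathbb R\text{ and }t>0.
\]
If $0<\pi^2<4\lambda$, the reverse strict inequality holds for some $\beta$ and $t$.
\end{theorem}

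\begin{proof}
By (\ref{eq-easy}), for the first claim we may fix $0<t<\beta$. The function $\Delta$ does not depend on $\pi$, and
\[
\Gamma(t)=2e^{-r^2/2}\int_0^\infty\Delta(v/\beta)\phi(v)\cosh(rv)\,dv.
\]
Proposition \ref{prop-threshold} shows that the integral is positive at $r_0=2\sqrt\lambda/\gamma$. For $r\ge r_0$, the ratio $\cosh(rv)/\cosh(r_0v)$ is positive and nondecreasing in $v$. By Lemma \ref{lem-cross}, the integral at $r$ is at least the integral at $r_0$ times the value of this ratio at $v=\beta\mu_*$. It is therefore positive.

For the converse, fix $\pi$ and let $\beta\to\infty$. Then
\begin{equation}\label{eq-limit}
\bl/\beta\stackrel d\to\frac{\pi}{X+\lambda/X},\qquad \bo/\beta\stackrel d\to\frac\pi X.
\end{equation}
If $0<\pi<2\sqrt\lambda$, the first limit never exceeds $\pi/(2\sqrt\lambda)<1$, while the second has positive density at $1$. Thus $\Gamma(\tau\beta)$ has a negative limit for small $\tau$.
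\end{proof}

The gain can be substantial. In the limit (\ref{eq-limit}) with $E[F]=5$ and $\lambda=1$, the probability of an error of at most $\beta/5$ rises from $\Phi(1/2)-\Phi(-1/3)=0.32$ to $\Phi(0)-\Phi(-3/2)=0.43$.

Because the theorem concerns probabilities, it passes through weak convergence, which an MSE comparison need not do. Consider a sequence in the sense of \citet{ss}, along which the scaled reduced-form and first-stage estimates converge in distribution to $(\xi_1,\xi_2)$, and $\hat\Sigma$ is consistent for $\Sigma$. The errors may be non-normal, heteroskedastic or clustered. By the continuous mapping theorem, the estimators computed with $\hat\Sigma$ converge to those above, whose distributions are continuous. If $\pi^2\ge4\lambda$ and $\lambda\le1$, the strict inequality therefore holds, for each fixed $t$, in all large samples.

\section{Arbitrarily weak instruments}\label{sec-weak}

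The need for a lower bound on strength is not particular to the ridge penalty.

\begin{theorem}[No stochastic improvement without a lower bound]\label{thm-none}
In model (\ref{model}) with any $k\ge1$, suppose a real-valued estimator $\delta(X,Y)$ satisfies $P(|\delta-\beta|\le t)\ge P(|\bo-\beta|\le t)$ for all $\pi\ne0$, all $\beta$ and all $t>0$. Then $\delta=\bo$ almost surely.
\end{theorem}

\begin{proof}
For each $\beta$, take $\pi$ uniform on the sphere of radius $(1+\beta^2)^{-1/2}$. Let $E_0$ denote expectation under $\N(0,I_{2k})$. The likelihood ratio of the mixture with respect to this law is
\[
\Psi(\beta)=\psi\big(\|X+\beta Y\|/\sqrt{1+\beta^2}\big),
\]
where $\psi$ is continuous and strictly increasing, and $\psi(s)\le e^s$. Almost surely, $\bo$ is the unique maximizer of $\Psi$.

Average the assumed inequality over $\pi$, and integrate it over $\beta\in\mathbb R$. Tonelli's theorem gives
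\[
E_0\int_{\delta-t}^{\delta+t}\Psi\ge E_0\int_{\bo-t}^{\bo+t}\Psi.
\]
Divide by $2t$ and let $t\to0$. Since $\Psi\le e^{\|X\|+\|Y\|}$, dominated convergence yields $E_0\Psi(\delta)\ge E_0\Psi(\bo)$. This forces $\delta=\bo$ almost surely.
\end{proof}

Once a loss is chosen, the lower bound can often be dropped. For $k=1$, measure errors in units of the usual asymptotic standard deviation of 2SLS, which is $\mathrm{se}=\sqrt{1+\beta^2}/|\pi|$.

\begin{theorem}[Inadmissibility under bounded loss]\label{thm-bounded}
In model (\ref{model}), let $k=1$.

(a) If $0<\lambda\le1$, then $\Gamma(c\cdot\mathrm{se})>0$ for all $c\ge2\sqrt\lambda$, all $\pi\ne0$ and all $\beta$.

(b) Let $\ell:[0,\infty)\to[0,\infty)$ be bounded, nondecreasing and not identically zero, with $\ell(u)\le Cu^2$ for some $C$. There is a $\lambda_0>0$, depending only on $\ell$, such that for $0<\lambda\le\lambda_0$,
\[
E\,\ell\big(|\bl-\beta|/\mathrm{se}\big)<E\,\ell\big(|\bo-\beta|/\mathrm{se}\big)\quad\text{for all }\pi\ne0\text{ and all }\beta.
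\]
\end{theorem}

\begin{proof}
Both errors have continuous distributions, so the reduction in risk is $\int\Gamma(c\cdot\mathrm{se})\,d\ell(c)$. Theorem \ref{thm-main} settles both parts when $\pi\ge2\sqrt\lambda$. Let $0<\pi<2\sqrt\lambda$, and put $t=c\cdot\mathrm{se}=c/(\pi\gamma)$. If $c\ge\pi$, then $t>\beta$ and (\ref{eq-easy}) applies. This proves (a).

For (b), take $\lambda\le1/4$. If $t<\beta$, put $d=\beta-t$. The penalty moves the estimate out of the interval only if $0\le X(Y-dX)\le d\lambda$. Hence
\[
-\Gamma(t)\le P(|X|\le\sqrt\lambda)+P(|Y-dX|\le d\sqrt\lambda)\le2\sqrt\lambda.
\]
The values $c<\pi$ thus contribute at least $-2C\sqrt\lambda\,\pi^2$.

For $c\ge8\pi$, consider the event that $c/8\le Y-\pi\beta\le c/4$ and $|X|<\pi^2/(2c)$. On it $\pi\le\gamma Y\le c/2$. So $|\bo|>2t$, while $|\bl|\le|XY|/\lambda<1/\gamma$. It follows that $|\bl-\beta|\le t<|\bo-\beta|$. No estimate leaves the interval, since $t>\beta$. Therefore
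\[
\Gamma(t)\ge\kappa(c)\pi^2,\qquad \kappa(c)=\phi(2)\,[\Phi(c/4)-\Phi(c/8)]/c>0.
\]
The reduction in risk is at least $\pi^2\big[\int_{c\ge16\sqrt\lambda}\kappa\,d\ell-2C\sqrt\lambda\big]$. The bracket is positive for all small $\lambda$.
\end{proof}

Part (b) covers truncated squared error, the loss $1-e^{-u^2}$, and the zero--one loss with any positive tolerance.

\section{Over-identification}\label{sec-over}

\begin{theorem}[The critical penalty]\label{thm-over}
In model (\ref{model}), fix $k\ge1$.

(a) If $0<\lambda<2$, there is a finite $M(k,\lambda)$ such that $\bl$ dominates at every $\pi$ with $\|\pi\|^2\ge M(k,\lambda)$.

(b) Domination fails if $\|\pi\|^2<4\lambda$. If $\lambda>2$, it also fails for all sufficiently large $\|\pi\|$.
\end{theorem}

\begin{proof}
(a) By (\ref{eq-easy}), take $0<t<\beta$. Limits are as $\|\pi\|\to\infty$, uniformly in $\beta$ and $t$. Constants depend only on $k$ and $\lambda$.

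\medskip\noindent\emph{Step 1: the conditional law.} Let $S=\sigma X-\gamma Y$ and $T=\gamma X+\sigma Y$. These are independent normal vectors with identity covariance, with $ES=0$ and $\|ET\|=r$. Put $S_1=S'T/\|T\|$ and $\zeta=\|S\|^2-S_1^2$. Then $S_1\sim\N(0,1)$, $\zeta\sim\chi^2_{k-1}$ and $T$ are independent.

Subtracting $\nu I$ from the Gram matrix of $(S,T)$ leaves a matrix of rank one. So we may define $R$ and $V>0$ by
\[
\|S\|^2=R^2+\nu,\qquad S'T=RV,\qquad\|T\|^2=V^2+\nu.
\]
Formula (\ref{eq-W}) holds unchanged. Taking determinants gives $\zeta=\nu(R^2+\|T\|^2)/\|T\|^2\ge\nu$. For $k\ge2$ and fixed $T$, the map $(R,\nu)\mapsto(\|S\|^2,S'T)$ has Jacobian of absolute value $(R^2+V^2)/V$. Hence the density of $R$ given $(V,\nu)$ is
\[
g(R)\propto(R^2+V^2)(R^2+V^2+\nu)^{(k-3)/2}\phi(R).
\]
This is also correct for $k=1$. The conditional gain $\Delta=N_+-N_-$ is given by (\ref{eq-N}), with $g$ in place of $\phi$.

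\medskip\noindent\emph{Step 2: the event $V\ge r/2$.} Here $\mu\ge\|\pi\|/2\to\infty$, and $(\log g)''=-1+O(V^{-2})$ on the whole line. So $g$ is even and unimodal, $g(0)$ is bounded below, and $(\log g)''\ge-K$ with $K=1+o(1)$. The quadratic formula gives
\[
p_\pm=\frac{a_\pm\lambda}\mu(1+o(1)),\qquad 0\le p_+-p_-=O(\tau/\mu),\qquad\frac{p_-}{p_+}\le\frac{a_-}{a_+}\le e^{-2\tau}.
\]

Let $\bar g(m,p)=\int_{-1/2}^{1/2}g(m+ps)\,ds$. The second integrals in (\ref{eq-N}) are $I_\pm=p_\pm\bar g(m_\pm,p_\pm)$, where $m_+=c+p_+/2$ and $m_-=w-p_-/2$. The function $\bar g$ is nonincreasing in $|m|$. Moreover, $e^{Km^2/2}\bar g$ is even and convex in $m$, and $e^{Kp^2/8}\bar g$ is even and convex in $p$, since both are mixtures of log-convex functions. Therefore
\[
\log\frac{I_-}{I_+}\le-2\tau+\frac K2(m_+^2-m_-^2)_++\frac K8(p_+^2-p_-^2).
\]
The last term is $o(1)\tau$. For the middle term,
\[
m_+-m_-=\frac{p_++p_-}2-\frac{2\mu\epsilon^2}{1-\epsilon^2},\qquad
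m_++m_-=\frac{2\mu\epsilon}{1-\epsilon^2}+\frac{p_+-p_-}2>0.
\]
If $m_+>m_-$, then $\epsilon=O(1/\mu)$, and the product of these two quantities is at most $(2\lambda+o(1))\tau$. Thus $I_-\le e^{-(2-\lambda+o(1))\tau}I_+$. For large $\|\pi\|$ it follows that $\Delta\ge C_1\tau I_+>0$.

Next, $c\le V\beta/(1+2\beta^2)\le V/\sqrt8$ and $\tau/\mu=t/V$. The event $r/2\le V\le1.1r$ has probability tending to one. Using $I_+\ge p_+g(0)e^{-K(c+p_+)^2/2}$ on that event, we find that $V\ge r/2$ contributes at least
\[
C_2\,t\,r^{-1}e^{-0.08r^2}
\]
to $\Gamma(t)$, with $C_2>0$.

\medskip\noindent\emph{Step 3: the event $V<r/2$.} If $|\bo-\beta|\le t$, then $\bo>0$ and $|R|/V=|\bo-\beta|/(1+\beta\bo)\le t$. So $|S_1|\le tr/2$, and also $\|T\|^2-\zeta\le V^2<r^2/4$. By independence and Markov's inequality, the loss from this event is at most
\[
tr\,e^{r^2/16}\,E e^{\zeta/4}\,Ee^{-\|T\|^2/4}\le2^{(k-1)/2}\,tr\,e^{r^2/16-r^2/6}\le C_3\,tr\,e^{-0.1r^2}.
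\]
Since $r\ge\|\pi\|$, this is smaller than the gain in Step 2 when $\|\pi\|$ is large.

(b) As $\beta\to\infty$, $\nu$ converges to the squared length of the part of $X$ orthogonal to $\pi$. So (\ref{eq-limit}) holds for every $k$, with $\pi$ replaced by $\|\pi\|$ and $X$ by $X_1\sim\N(\|\pi\|,1)$. The first claim follows as in Theorem \ref{thm-main}.

For the second, let $p<q$ solve $x+\lambda/x=\|\pi\|$. The density of $X_1+\lambda/X_1$ at $\|\pi\|$ is
\[
\frac{q\phi(p)+p\phi(q)}{q-p}=\phi(0)\Big[1+\frac{\lambda-\lambda^2/2+o(1)}{\|\pi\|^2}\Big].
\]
The density of $X_1$ at that point is $\phi(0)$. If $\lambda>2$ and $\|\pi\|$ is large, $\Gamma(\tau\beta)$ therefore has a negative limit as $\beta\to\infty$, for small $\tau$.
\end{proof}

\section{Conclusion}\label{sec-disc}

In the just-identified Gaussian model with known covariance, the benefit of ridge regularization is not confined to the tails. A penalty $\lambda\le1$ improves the entire distribution of the absolute error, at every value of the coefficient, exactly when the concentration parameter is at least $4\lambda$. A researcher who believes that $E[F]\ge5$ can adopt $\lambda=1$ without first choosing among monotone losses.

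Several questions remain. For $1<\lambda<2$, and for $\lambda<2$ with several instruments, we have shown that a finite threshold exists and is at least $4\lambda$, but we have not found its value. The boundary case $\lambda=2$ is open. Theorem \ref{thm-bounded} concerns the standardized error, and it does not decide admissibility on the unrestricted parameter space for a fixed bounded loss of the unscaled error. Finally, our inequalities are exact only when the covariance is known, and it would be useful to have finite-sample versions with an estimated covariance.

\end{document}
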